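# Logarithmically Many Levels of Recursive Reasoning Reach Nash Equilibrium in Almost Every Game

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many levels of recursive reasoning are needed to reach a Nash equilibrium when each level best-responds to a fixed mixture of lower levels. We construct one hierarchy of such mixtures, independent of the payoffs and of the numbers of agents and actions. For any prior density over payoffs and any confidence level, a fixed distribution over its first $O(\log(1/\epsilon))$ levels is within $\epsilon$ of a Nash equilibrium. An arbitrarily slowly growing extra factor covers almost every finite game at once. The logarithmic order is optimal, even among deterministic methods that choose their best-response queries adaptively. With two agents, the limit is the outcome of Harsanyi's linear tracing procedure.

As a consequence, one fixed reweighting of fictitious play converges to Nash equilibrium at the nearly optimal rate $\tilde O(1/t)$ in almost every general-sum game. We also prove that polynomially many levels in $1/\epsilon$ suffice uniformly over all games of a given size. Finally, when payoffs are unknown samples of Gaussian processes, nearly logarithmic reasoning depth gives all agents no regret simultaneously.

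## 1. Introduction

Agents in adversarial machine learning and multi-agent reinforcement learning must anticipate one another. Often the only computation they can afford is a best response, that is, one maximization of a payoff or acquisition function against a belief about the others. Recursive reasoning builds behavior from this operation alone. Level $0$ plays a default strategy, and level $k$ best-responds to a belief about the levels below it (Camerer et al., 2004).

Dai et al. (2020) brought this model to repeated games with unknown payoffs through their R2-B2 algorithm. Its strongest guarantee is for an agent that reasons exactly one level above its opponent, so it cannot apply to both agents. They leave open the relation to Nash equilibrium and the use of beliefs spread over several lower levels. They also point out that each additional level costs another optimization.

The obvious beliefs do not lead to equilibrium. Responding to the previous level can cycle. Responding to the uniform mixture of lower levels is fictitious play, which fails on an open set of games (Shapley, 1964) and can be very slow even in zero-sum games. Can beliefs that are fixed before the game is known lead to equilibrium *quickly*, and how many levels does this take?

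This paper shows that the answer is $\Theta(\log(1/\epsilon))$ levels for generic games with mixed outcomes (Section 3.2). The construction repeats one finite block of levels at geometrically shrinking scales. The block is chosen by applying a fixed-point theorem to all possible best-response tables simultaneously. We derive a nearly optimal rate for weighted fictitious play (Section 3.3), a polynomial bound that needs no genericity (Section 3.4), and a version of R2-B2 whose play converges to Nash equilibrium (Section 3.5).

## 2. Background and Problem Formulation

There are $M\ge2$ agents. Agent $i$ has a finite action set $X_i$ with $|X_i|\ge2$ and a payoff function $f_i$ on $X=\prod_iX_i$. Let $N=|X|$. Payoffs extend multilinearly to the set $\Sigma=\prod_i\Delta(X_i)$ of mixed profiles. We write
$$\|x\|=\sum_i\|x_i\|_1,\qquad \operatorname{gap}(x)=\max_i\max_{a\in X_i}\big[f_i(a,x_{-i})-f_i(x)\big].$$
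Let $\operatorname{BR}(x)\in X$ be the joint action in which every agent best-responds to $x$, with ties broken by the smallest index. We view joint actions as elements of $\Sigma$.

A *hierarchy* specifies, for each level $k\ge1$, a probability distribution $w_k$ on $\{0,\dots,k-1\}$, called its *belief*. Given a level-$0$ profile $p\in\Sigma$, the levels play
$$x^0=p,\qquad x^k=\operatorname{BR}\Big(\sum_{j<k}w_k(j)\,x^j\Big).\tag{1}$$
A *population* is a distribution $\lambda$ over levels. If the agents draw their levels independently from $\lambda$, they play the mixed profile $x^\lambda=\sum_k\lambda(k)x^k$. Neither beliefs nor populations may depend on $f$ or $p$.

To describe the equilibrium that will be reached, let
$$\Lambda=\big\{(\theta,\sigma)\in[0,1]\times\Sigma:\ \text{each }\sigma_i\text{ is a best response to }(1-\theta)p+\theta\sigma\big\}.$$
For two agents, this is the graph of the linear tracing procedure with prior $p$ (Harsanyi, 1975). For more agents, it is the variant that mixes in the prior independently for each opponent. We call $(f,p)$ *regular* if the following two conditions hold.

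**(R1)** Some connected set $\Lambda'$, open and closed in $\Lambda$, contains all points of $\Lambda$ with $\theta=0$ and exactly one point $(1,e)$ with $\theta=1$. We call $e$ the *traced equilibrium*.

**(R2)** Let $F_i$ be the support of $e_i$, and let $L_{i,a}$ be the derivative at $e$ of $x\mapsto f_i(a,x_{-i})$. No action outside $F_i$ is a best response to $e$. Moreover, if each $u_i$ is supported on $F_i$ and sums to zero, and $L_{i,a}(u)=L_{i,a'}(u)$ for all $i$ and $a,a'\in F_i$, then $u=0$.

By (R2) and the implicit function theorem, every $f'$ near $f$ has an equilibrium $e(f')$ near $e$ with the same support. It is a smooth function of the payoffs on $F=\prod_iF_i$ alone.

**Proposition 1.** *For all action sets and every $p$, the pair $(f,p)$ is regular for Lebesgue-almost every $f$.*

The proof is a standard transversality argument (Appendix A).

## 3. Recursive Reasoning with Fixed Beliefs

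### 3.1 One Round of Reasoning

Fix an integer $m$. If a level responds to the average of $m$ lower levels, then the game matters only through a finite table of responses. We treat all such tables together.

Let $S=X\cup\{\star\}$, where $\star$ stands for level $0$. A *table* is a pair of maps $g,g':S^m\to X$. Let $\Gamma_m$ be the finite set of all tables with $X=\{1,\dots,N\}$ and $N\le m$.

A *behavior* assigns to each table an element of its set $S$. From $m$ behaviors we obtain another by applying $g$ in every table (the *plain* operation), or by applying $g'$ in every table (the *anchored* operation). Let $P_m$ be the set generated from the constant behavior $\star$ by these two operations. It is finite. List it so that each element after $\star$ is obtained from earlier ones, and fix one such recipe for each element.

A *round* takes an *anchor* population $\lambda$ on existing levels and a *scale* $\kappa\in(0,1]$. It appends one level for each element of $P_m\setminus\{\star\}$, with level $0$ representing $\star$. If the arguments of a recipe are represented by levels $j_1,\dots,j_m$, the new belief is
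$$\frac1m\sum_{l=1}^m\delta_{j_l}\quad\text{(plain)},\qquad (1-\kappa)\lambda+\frac\kappa m\sum_{l=1}^m\delta_{j_l}\quad\text{(anchored)}.$$

Consider a game with $N\le m$. For $s\in S^m$, let $\hat s\in\Sigma$ be the average of its entries, reading $\star$ as $p$. With $z=x^\lambda$, the round has the table
$$g(s)=\operatorname{BR}(\hat s),\qquad g'(s)=\operatorname{BR}\big((1-\kappa)z+\kappa\hat s\big).\tag{2}$$
By induction, each new level plays the value of its behavior at this table.

It remains to weight the new levels. For $\mu\in\Delta(P_m)$, let $\Phi(\mu)$ and $\Phi'(\mu)$ be the laws of the plain and anchored operations applied to $m$ independent draws from $\mu$. Both are polynomial maps. Consider
$$\mu=\begin{cases}(1-\theta)\delta_\star+\theta\,\Phi(\mu),&0\le\theta\le1,\\ (2-\theta)\Phi(\mu)+(\theta-1)\Phi'(\mu),&1\le\theta\le2.\end{cases}\tag{3}$$
By Browder's theorem (Appendix A), there is a connected set $\mathcal C_m$ of solutions $(\theta,\mu)$ in which $\theta$ takes every value in $[0,2]$. Fix $(2,\mu_m)\in\mathcal C_m$. The *output* of the round is the population $\mu_m$ on the new levels. It depends only on $m$.

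In a regular game, the first half of (3) follows the tracing path to $e$. The second half replaces the game by a magnified view of its best responses near the anchor. Connectedness forces $\mu_m$ to select the solution near $e$, even if $e$ repels ordinary best-response dynamics.

### 3.2 Logarithmically Many Levels

Let $r=m^{-1/12}$. The hierarchy $W_m$ runs the following rounds.

1. Run a round with scale $1$ and anchor $\delta_0$.
2. Run a round with scale $r$, anchored at the previous output. Call its output $\lambda^{(0)}$.
3. For $l=1,2,\dots$, run a round with scale $r^l$ and anchor $\lambda^{(l-1)}$. If its output is $\mu$, set $\lambda^{(l)}=(1-r^l)\lambda^{(l-1)}+r^l\mu$.

The hierarchy $W$ interleaves all the $W_m$. They share level $0$, and level $j\ge1$ of $W_m$ becomes level $2^{m-1}(2j-1)$ of $W$. Our first main result is proved in Appendix B.

**Theorem 1.** *There are constants $A_m$ and populations $\lambda_{m,\epsilon}$, supported on the levels $1,\dots,\lfloor A_m\log_2(1/\epsilon)\rfloor$ of $W$, with the following property. For every regular $(f,p)$, with any numbers of agents and actions, there is $m_0$ such that*
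$$\|x^{\lambda_{m,\epsilon}}-e\|\le\epsilon\qquad\text{for all }m\ge m_0\text{ and }0<\epsilon\le\tfrac12 .$$
*The same $m_0$ works for all $f'$ in a neighborhood of $f$, with $e(f')$ in place of $e$.*

If $f$ has a prior density, then for each $\delta>0$ one value of $m$ works with probability at least $1-\delta$. So $O(\log(1/\epsilon))$ levels suffice.

To remove the choice of $m$, let $m(\epsilon)\to\infty$ so slowly that $A_{m(\epsilon)}=O(\log\log(1/\epsilon))$, and define
$$\lambda_\epsilon=\lambda_{m(\epsilon),\epsilon}.\tag{4}$$
In every regular game, $\|x^{\lambda_\epsilon}-e\|\le\epsilon$ for all sufficiently small $\epsilon$. Any function tending to infinity can replace $\log\log$.

The next result, proved in Appendix C, shows that the logarithm is necessary.

**Theorem 2.** *Fix the action sets and $p$. Consider a deterministic method that accesses $f$ only through $\operatorname{BR}$, possibly adaptively, and outputs a profile after each query. For almost every $f$ and all sufficiently large $K$, its $K$th output is at distance at least $(2N)^{-K}$ from every non-pure equilibrium.*

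Thus, fixing all beliefs in advance does not change the optimal order in $\epsilon$.

### 3.3 Fictitious Play

If $k$ is read as time, then (1) is fictitious play with prescribed weights on the past. Each agent needs only $p$, its own payoffs and the others' past actions. Repeating levels in suitable proportions gives the following result (Appendix C).

**Corollary 1.** *There is one hierarchy such that, in every regular game,*
$$\Big\|\frac1t\sum_{k=1}^tx^k-e\Big\|=O\Big(\frac{\log t\,\log\log t}{t}\Big).$$
*In the same hierarchy, the Poisson population with mean $\tau$ is within $\tau^{-1/2+o(1)}$ of $e$.*

The first bound concerns ordinary, unweighted frequencies. If $e$ is not pure, no sequence of actions achieves $o(1/t)$, because the increments of $\sum_{k\le t}(x^k-e)$ are bounded away from zero.

### 3.4 Games Without Regularity

The threshold $m_0$ in Theorem 1 depends on the game. A different construction gives a bound that is uniform and includes degenerate games.

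**Theorem 3.** *There is an absolute constant $C$ such that, for all action sets and $0<\epsilon\le1/2$, some hierarchy with at most*
$$(N/\epsilon)^{CMN^3}$$
*levels has a population $\lambda$ satisfying $\operatorname{gap}(x^\lambda)\le\epsilon$ for all payoffs in $[0,1]$ and every $p$.*

The proof (Appendix D) handles the tables one at a time. Its difficulty is that a step for one table can amplify the errors left in earlier tables. We cancel those errors exactly by adjusting a small part of the population.

### 3.5 Unknown Payoffs

We now turn to the setting of R2-B2. Let the $f_i$ be independent Gaussian processes on $X$ with nonsingular covariance matrices. In iteration $t$, the agents play $a_t\in X$ and receive their payoffs with independent Gaussian noise of fixed variance. Actions, observations and $p$ are public. Every agent can therefore compute all the GP-UCB functions
$$\alpha_{i,t}=\mu_{i,t-1}+\beta_t^{1/2}\sigma_{i,t-1},\qquad\beta_t=4\log(t+1),$$
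where $\mu_{i,t-1}$ and $\sigma_{i,t-1}$ are the posterior mean and standard deviation. The regret of agent $i$ is
$$R_{i,T}=\max_{a\in X_i}\sum_{t\le T}\big[f_i(a,a_{-i,t})-f_i(a_t)\big].$$

In iterations whose index is a perfect square, the agents explore by cycling through $X$. In every other iteration, each agent privately draws a level from $\lambda_{1/t}$ and plays that level's action in the game $\alpha_t$. Let $x_t$ be the resulting mixed profile. Our final result is proved in Appendix E.

**Theorem 4.** *Iteration $t$ uses $O(\log t\,\log\log t)$ levels. Almost surely, $f$ has a traced equilibrium $e$, and*
$$\|x_t-e\|=O\big(\sqrt{\log t/t}\big)\ \text{ over nonsquare }t,\qquad R_{i,T}=O\big(\sqrt{T\log T}\big)\ \text{ for every }i.$$
*The constants in these two bounds may be random.*

No agent needs to know, or to exceed, another agent's realized level.

## 4. Discussion

The results determine a dependence on accuracy and do not give a practical solver. The constants $A_m$ are enormous, and we give no bound on $m_0$.

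Some growth with the size of the game is unavoidable for uniform guarantees. In binary-action games, $K$ levels can be simulated with $KM$ bits of communication. The lower bound of Babichenko and Rubinstein (2017) therefore forces $K\ge2^{\Omega(M)}$ in Theorem 3, already for a small constant $\epsilon$.

Our beliefs are designed, and differ from the truncated Poisson beliefs used to describe human play. Also, Theorem 4 assumes that all agents follow the procedure. It gives no guarantee against an arbitrary opponent.

## 5. Related Work

Level-$k$ models go back to Nagel (1995) and Stahl and Wilson (1995). Camerer et al. (2004) introduced Poisson beliefs and related deep reasoning to equilibrium in dominance-solvable games. Chong et al. (2016) generalized those beliefs. Levin and Zhang (2022) connect level-$k$ play to equilibrium by allowing for equally sophisticated opponents. Our levels refer only to strictly lower ones.

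Fictitious play (Brown, 1951) converges in zero-sum games (Robinson, 1951) and identical-interest games (Monderer and Shapley, 1996). Its rate can be an arbitrarily small power of $1/t$ (Daskalakis and Pan, 2014; Abernethy et al., 2026). Iteration with a general averaging matrix is due to Mann (1953).

Other procedures reach equilibrium in general or generic games, including Bayesian learning (Jordan, 1991) and randomized regret testing (Foster and Young, 2006; Germano and Lugosi, 2007). Hart and Mas-Colell (2003) and Toonsi and Shamma (2023) give impossibility results for classes of stationary uncoupled dynamics. These do not cover our time-dependent weights. The closest quantitative work we know is by Goldberg and Marmolejo-Cossío (2018). They use polylogarithmically many *adaptive* best-response queries in two-player games of fixed size. Theorem 1 needs genericity, but allows any number of agents and uses no adaptivity.

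Several ingredients come from earlier work:

- Responding to samples is the idea behind sampling equilibrium (Osborne and Rubinstein, 2003). R2-B2-Lite (Dai et al., 2020) uses a single sample.
- The set $P_m$ is a finite free algebra in the sense of Birkhoff (1935). Stationary measures for nonassociative operations were studied by Moore (2018), who showed that free binary systems admit no idempotent mean.
- Homotopy methods for equilibria are surveyed by Herings and Peeters (2010).
- The basis exchange in Appendix D is the barycentric spanner technique of Awerbuch and Kleinberg (2008).

## 6. Conclusion and Future Work

One hierarchy of fixed beliefs reaches Nash equilibrium in almost every finite game with a logarithmic number of levels, and this order is optimal. It gives a nearly optimal rate for fictitious play, and no regret for all agents when payoffs are unknown. We do not know whether polylogarithmically many levels suffice uniformly over all games of a given size. The best dependence on $N$ in Theorem 3 is also open.

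## Appendix A. More Background

### A.1 Tools

We use three published results.

- **Browder's theorem** (Browder, 1960; see also Solan and Solan, 2021). Let $Q$ be a simplex, $I$ a compact interval and $H:I\times Q\to Q$ continuous. Then $\{(\theta,\mu):H(\theta,\mu)=\mu\}$ has a connected subset that projects onto $I$.
- **Generic regularity** (Harsanyi, 1973). For almost every $f$, there are finitely many equilibria, and all of them satisfy (R2).
- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). For $s\ge\nu$, any $s$ real polynomials of degree at most $M$ in $\nu$ variables realize at most $(22Ms/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$.

For $q\in\Delta(S)$, let $\bar q\in\Sigma$ be its mean, reading $\star$ as $p$.

**Lemma 1.** *If $s\sim q^{\otimes m}$, then $\mathbb E\|\hat s-\bar q\|\le N/\sqrt m$. If the payoffs lie in an interval of length $R$ and $\sigma=\mathbb E\operatorname{BR}(\hat s)$, then*
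$$\max_{a}f_i(a,\bar q_{-i})-f_i(\sigma_i,\bar q_{-i})\le RN/\sqrt m\quad\text{for every }i.$$

*Proof.* The vector $\hat s$ has $\sum_i|X_i|\le N$ coordinates, each with variance at most $1/m$. This gives the first claim. Replacing $\bar q$ by $\hat s$ changes the payoff of any action by at most $R\|\hat s-\bar q\|/2$. Hence a best response to $\hat s$ loses at most $R\|\hat s-\bar q\|$ against $\bar q$. Take expectations. ∎

### A.2 Proof of Proposition 1

By generic regularity, it suffices to prove (R1). We use the parametrization of Kohlberg and Mertens (1986). Let $n=\sum_i|X_i|$, let $\pi:\mathbb R^n\to\Sigma$ be the Euclidean projection, and let $U(x)=(f_i(a,x_{-i}))_{i,a}$. Define
$$H(\theta,y)=y-\pi(y)-U\big((1-\theta)p+\theta\pi(y)\big)\quad\text{on }[0,1]\times\mathbb R^n.$$
For $c\in\mathbb R^n$, let $f+c$ add $c_{i,a}$ to agent $i$'s payoff whenever it plays $a$. A profile $\sigma$ is optimal for a payoff vector $u$ exactly when $\sigma=\pi(\sigma+u)$. Therefore $(\theta,y)\mapsto(\theta,\pi(y))$ is a homeomorphism from $H^{-1}(c)$ onto the compact set $\Lambda$ of $f+c$.

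Since $\pi$ is piecewise affine, finitely many hyperplanes cut the strip into cells on which $H$ is polynomial. By Sard's theorem, almost every $c$ is a regular value of the restriction of $H$ to every face. For such $c$, the set $H^{-1}(c)$ misses all faces of dimension below $n$ and is a curve inside each cell. It meets each $n$-dimensional face transversally, with one half-arc in each adjacent cell. So it is a compact one-dimensional manifold whose boundary consists exactly of its points with $\theta\in\{0,1\}$.

For almost every $c$, the best response to $p$ is unique, so there is exactly one point with $\theta=0$. Its component is an arc, and the other endpoint is the only point of that arc with $\theta=1$. This gives (R1).

The set of $f$ for which these conditions fail at $c=0$ is semialgebraic. It meets every set $\{f+c:c\in\mathbb R^n\}$ in a null set, so it is null by Fubini's theorem. ∎

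## Appendix B. Proof of Theorem 1

Fix a regular pair $(f_0,p)$, with traced equilibrium $e_0$ and associated sets $\Lambda,\Lambda',F$. Let $\Sigma_F$ be the set of profiles supported in $F$. For $f$ near $f_0$, write $e=e(f)$. Put $\omega=m^{-1/4}$.

Consider a round with anchor profile $z$ and scale $\kappa$. Let $v$ be the profile played by its output. Define the ideal output $v^*$, which need not lie in $\Sigma$, by
$$(1-\kappa)z+\kappa v^*=e,\qquad \zeta:=\|v^*-e\|=\tfrac{1-\kappa}{\kappa}\|z-e\|.$$

**Lemma 2.** *There are a neighborhood $O$ of $f_0$ and constants $C$, $m_0$ and $\gamma\in(0,1)$ such that, whenever $f\in O$, $m\ge m_0$, $0<\kappa\le1$ and $\zeta\le\gamma$:*

1. *$\|v-e\|\le C(\omega+\zeta)$.*
2. *If $z\in\Sigma_F$, then $\|v-v^*\|\le C\omega$.*
3. *If $\kappa\le\gamma$, then $v\in\Sigma_F$.*

*Proof.* **Step 1: local estimates.** The constants $C_1,C_2$ below depend only on $f_0$ and hold throughout an initial neighborhood of it. The derivatives $L_{i,a}$ are those of $f$ at $e$.

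For $u$ with each $u_i$ summing to zero, let $\operatorname{off}(u)=\sum_i\sum_{a\notin F_i}|u_i(a)|$. By (R2) and continuity,
$$\|u\|\le C_1\Big(\max_i\max_{a,a'\in F_i}|L_{i,a'}(u)-L_{i,a}(u)|+\operatorname{off}(u)\Big).\tag{5}$$
Suppose $a\in F_i$ is a best response to $e+\kappa'u\in\Sigma$, where $0<\kappa'\le1$. All actions in $F_i$ tie at $e$. Expanding to second order and dividing by $\kappa'$ gives
$$L_{i,a'}(u)-L_{i,a}(u)\le C_1\|u\|^2\qquad(a'\in F_i).\tag{6}$$
This bound does not depend on the scale.

Choose $0<\rho\le1$ and shrink $O$ so that:

- for $f\in O$, all best responses to profiles within $3\rho$ of $e_0$ lie in $F$;
- $e_{0,i}(a)\ge2\rho$ for $a\in F_i$;
- $e_0$ is the only equilibrium of $f_0$ within distance $\rho$ of $e_0$;
- $4C_2\rho\le1$, where $C_2$ is the constant in (7), which does not depend on $\rho$;
- $\|e-e_0\|\le\rho/4$ for $f\in O$.

Then take $\gamma$ small and $m_0\ge N$ large enough that, for $m\ge m_0$,
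$$(2M+1)\gamma\le\rho,\qquad 4N\omega\le\rho,\qquad 2C_2(\omega+\gamma)\le\rho/4.$$

**Step 2: projecting $\mathcal C_m$.** The table (2) belongs to $\Gamma_m$. Evaluating behaviors at this table sends $\mu\in\Delta(P_m)$ to some $q\in\Delta(S)$. The operations act separately in each table. Hence, if $(\theta,\mu)$ solves (3), then $q$ solves the same equation for the maps (2).

Let $s\sim q^{\otimes m}$. Set $\sigma=\mathbb E\operatorname{BR}(\hat s)$ for $\theta\le1$, and $\sigma=\bar q$ for $\theta\ge1$. The definitions agree at $\theta=1$. Thus the resulting pairs $(\theta,\sigma)$ form a connected set $\mathcal Z$, which contains $(2,v)$ and a point with $\theta=0$.

**Step 3: the range $\theta\ge1$.** Suppose $(\theta,\sigma)\in\mathcal Z$, $\theta\ge1$ and $\|\sigma-e_0\|\le\rho$. Call $s$ *typical* if $\|\hat s-\sigma\|\le\omega$. By Lemma 1 and Markov's inequality, $s$ is atypical with probability at most $N\omega$.

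The plain operation responds to $e+u$ with $u=\hat s-e$. The anchored operation responds to $e+\kappa u$ with $u=\hat s-v^*$. For typical $s$, both satisfy
$$\|u-(\sigma-e)\|\le\omega+\zeta,\qquad\|u\|\le2\rho .$$
Both responses therefore lie in $F$. By (3), $\sigma$ is a mixture of the two mean responses, so $\operatorname{off}(\sigma-e)\le MN\omega$.

Every $a\in F_i$ has $\sigma_i(a)\ge\rho>N\omega$. Hence it is a response to some typical sample under one of the operations, and (6) applies to it. Apply (6) to both orders of each pair $a,a'\in F_i$, replace each $u$ by $\sigma-e$ using the last display, and use (5). This gives
$$\|\sigma-e\|\le C_2\big(\|\sigma-e\|^2+\omega+\zeta\big).\tag{7}$$
Since $C_2\|\sigma-e\|\le2C_2\rho\le1/2$, we obtain
$$\|\sigma-e\|\le2C_2(\omega+\zeta),\qquad\text{and hence}\qquad\|\sigma-e_0\|\le\rho/2.\tag{8}$$

Suppose also that $\theta=2$ and $z\in\Sigma_F$. Then only the anchored operation occurs, and $v^*$ vanishes outside $F$. For typical samples, $\|u-(\sigma-v^*)\|\le\omega$. Also $\|\sigma-v^*\|\le2\rho$. The same argument, applied to $\sigma-v^*$, gives
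$$\|\sigma-v^*\|\le2C_2\omega.\tag{9}$$

**Step 4: connectedness.** Define
$$Z'=\Lambda'\cup\big([1,2]\times\{\sigma:\|\sigma-e_0\|\le\rho/2\}\big),$$
$$Z''=(\Lambda\setminus\Lambda')\cup\big([1,2]\times\{\sigma:\|\sigma-e_0\|\ge\rho\}\big).$$
These sets are compact. They are disjoint by (R1) and the choice of $\rho$, so they have disjoint open neighborhoods $V'$ and $V''$. By (8), all points of $\mathcal Z$ with $\theta\ge1$ lie in $Z'\cup Z''$.

For $\theta\le1$, we have $\bar q=(1-\theta)p+\theta\sigma$. By Lemma 1, $\sigma$ is a best response to this profile in the game $f_0$, up to an error $O(m^{-1/2}+\|f-f_0\|_\infty)$. As this error tends to zero, every limit of such pairs lies in $\Lambda$. By compactness, we can therefore shrink $O$ and increase $m_0$ so that all these pairs lie in $V'\cup V''$, and those with $\theta=0$ lie in $V'$. These choices do not depend on $z$ or $\kappa$.

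Since $\mathcal Z$ is connected, it lies in $V'$. Hence $\|v-e_0\|\le\rho/2$, and (8) and (9) prove claims 1 and 2.

Finally, suppose $\kappa\le\gamma$. For *every* $s$, the profile $e+\kappa(\hat s-v^*)$ is within $\gamma(2M+1)\le\rho$ of $e$. So all anchored responses lie in $F$. At $\theta=2$, $v$ is a mixture of anchored responses, which proves claim 3. ∎

**Completing the proof.** Recall that $\omega=r^3$. Take $m$ large enough that $r\le\min\{\gamma,1/2\}$ and that the inequalities below hold. None of these requirements depends on $l$.

The first round has $\zeta=0$, so its output is within $Cr^3$ of $e$. The second round then has $\zeta\le Cr^2\le\gamma$. Write $z_l=x^{\lambda^{(l)}}$. By claims 1 and 3,
$$z_0\in\Sigma_F,\qquad\|z_0-e\|\le C(r^3+Cr^2)\le\gamma r.$$

Suppose $z_{l-1}\in\Sigma_F$ and $\|z_{l-1}-e\|\le\gamma r^l$. The round with scale $r^l$ has $\zeta\le\gamma$. By claims 2 and 3,
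$$z_l\in\Sigma_F,\qquad\|z_l-e\|=r^l\|v-v^*\|\le Cr^{l+3}\le\gamma r^{l+1}.$$
By induction, $\|z_l-e\|\le2^{-l}$ for all $l$.

Set $\lambda_{m,\epsilon}=\lambda^{(l)}$ with $l=\lceil\log_2(1/\epsilon)\rceil$. It uses $l+2\le4\log_2(1/\epsilon)$ rounds, each with fewer than $|P_m|$ levels. Interleaving multiplies level indices by less than $2^m$. So $A_m=2^{m+2}|P_m|$ suffices. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1 Theorem 2

The $K$th output is determined by $K$ answers, so it takes at most $N^K$ values. For each coordinate, the real numbers within $(2N)^{-K}$ of one of these values have total length at most $2^{1-K}$. By the Borel–Cantelli lemma, the set $E$ of numbers for which this happens infinitely often, in some coordinate, is null.

The pairs $(f,e)$ in which $e$ is a non-pure equilibrium satisfying (R2) are covered by countably many graphs of smooth functions $e(f)$. On each graph, choose $i$ with $|F_i|\ge2$ and choose $a\in F_i$. By (R2), adding constants to the payoffs of individual actions moves $e(f)$ in every direction within $\Sigma_F$. So $f\mapsto e_i(f)(a)$ has nonzero gradient, and the preimage of $E$ is null. Generic regularity completes the proof. ∎

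### C.2 Corollary 1

Choose nondecreasing integers $K_s=O(\log s\,\log\log s)$ such that the population $\lambda_{1/s^2}$ from (4) is supported on levels $1,\dots,K_s$ of $W$. We build a new hierarchy in steps $s=2,3,\dots$.

In step $s$, first append, in order, the levels of $W$ up to $K_s$ that have not yet appeared. Then append a copy of a level $j\le K_s$ that maximizes the deficit
$$d_j=\sum_{s'=2}^{s}\lambda_{1/s'^2}(j)-\#\{\text{copies of }j\text{ so far}\}.$$
A copy has the same belief as its original, so it plays the same action.

Before each choice the deficits sum to one, so the chosen deficit is positive. After each choice they all exceed $-1$ and sum to zero. Hence $\sum_j|d_j|\le2K_s$.

In a regular game, $\sum_s\|x^{\lambda_{1/s^2}}-e\|<\infty$. Through step $s$, the copies therefore contribute $O(K_s)$ to the norm of $T_t=\sum_{k=1}^t(x^k-e)$. So do the at most $K_s$ original levels. Since $s\le t+1$, we get $\|T_t\|=O(\log t\,\log\log t)$.

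For Poisson weights $\pi_k$ with mean $\tau$, summation by parts gives
$$\sum_k\pi_k(x^k-e)=\pi_0(p-e)+\sum_{k\ge1}(\pi_k-\pi_{k+1})T_k.$$
By unimodality, $\sum_k|\pi_k-\pi_{k+1}|\le2\max_k\pi_k=O(\tau^{-1/2})$. The terms with $k>2\tau$ have an exponentially small sum. This proves the second claim. ∎

## Appendix D. Proof of Theorem 3

Let $m=\lceil4N^2/\epsilon^2\rceil$ and $\eta=\epsilon/2$. We use only plain levels, so a table is now the single map $g$ in (2).

**Counting tables.** Number the tables that arise from games with the given action sets as $1,\dots,J$. A table is determined by the signs of the differences $f_i(a,\hat s_{-i})-f_i(a',\hat s_{-i})$. These are at most $N^2(m+1)^N$ polynomials of degree at most $M$ in the at most $(M+1)N$ variables $(f,p)$. Thus
$$\log J=O\big(MN^2\log(m+1)\big).\tag{10}$$

Let $d=N+1$ and $D=dJ$. Encode a behavior as a vector in $\{0,1\}^D$ with one unit vector in each of $J$ blocks. Let $\Phi$ act on block $j$ by $\Phi_j$, where $\Phi_j(q)$ is the law of table $j$ applied to $m$ independent draws from $q$.

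We will find a mixture $z$ of constructed behaviors such that
$$\|z_j-\Phi_j(z_j)\|_1\le2\eta\quad\text{for every }j.\tag{11}$$
By Lemma 1, the corresponding population has gap at most $N/\sqrt m+\eta\le\epsilon$ in every game.

Let $L$ be the set of behaviors constructed so far, initially $\{\star\}$. Let $L^+$ consist of $L$ and all responses to $m$-tuples from $L$. Then $\Phi$ maps $\operatorname{conv}L$ into $\operatorname{conv}L^+$. By Carathéodory's theorem, for any $y\in\operatorname{conv}L$ we can put $\Phi(y)$ in $\operatorname{conv}L$ by appending at most $D+1$ levels. Call this *evaluating* $\Phi(y)$.

**Maintaining a basis.** Keep a linearly independent set $B\subseteq L$, initially $\{\star\}$. On its span $V$, let $\|u\|_B$ be the largest absolute coefficient of $u$ in this basis.

The construction proceeds in *passes*. At the start of a pass and after each evaluation, check that every $v\in L^+$ lies in $V$ and has $\|v\|_B\le2$. If some $v$ fails, add it to $L$ and update $B$:

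- If $v\notin V$, add it to $B$.
- Otherwise, exchange it for a basis vector whose coefficient in $v$ exceeds $2$ in absolute value.

Then start a new pass, keeping all levels.

The Gram determinant of $B$ is a positive integer, and is at most $D^D$ by Hadamard's inequality. Each exchange multiplies it by more than $4$. Since $|B|$ increases fewer than $D$ times, there are at most $2D^3$ passes.

**One pass.** Let $c_0$ be the barycenter of $B$, and let $V^0\subset V$ consist of the vectors whose coefficients sum to zero. The coefficients of any behavior in $V$ sum to one, because each block of a behavior sums to one. Also, $c_0+u\in\operatorname{conv}B$ whenever $u\in V^0$ and $\|u\|_B\le1/D$.

For $h=0,\dots,J$, we construct $z\in\operatorname{conv}L$ and $c\in c_0+V^0$ with
$$\|c-c_0\|_B\le\frac h{JD},\qquad z_j=(1-\eta)\Phi_j(z_j)+\eta c_j\quad(j\le h).\tag{12}$$
For $h=0$, take $z=c=c_0$. Given (12), let $j=h+1$ and define
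$$\Psi(y)=(1-\eta)\Phi(y)+\eta c,\qquad U=\{u\in V^0:u_1=\dots=u_h=0\}.$$
On the space $\{u_j:u\in U\}$, which has dimension at most $d$, use the quotient norm
$$|\xi|=\min\{\|u\|_B:u\in U,\ u_j=\xi\}.$$
If $y\in\operatorname{conv}L$ agrees with $z$ in the first $h$ blocks, then so does $\Psi(y)$. As long as the checks succeed, $\Psi(y)-z$ lies in $U$ and $\|\Psi(y)-z\|_B\le4$.

Let $\rho=\eta/(JD)$ and start with $Y=\{z\}$. While some $y\in\operatorname{conv}Y$ satisfies $|\Psi(y)_j-y'_j|>\rho$ for all $y'\in Y$, evaluate $\Phi(y)$ and add $\Psi(y)$ to $Y$. The $j$th blocks of the points of $Y$ are $\rho$-separated and lie in a ball of radius $4$. By comparing volumes, $Y$ has at most $(1+8/\rho)^d$ elements.

When the loop stops, let $Q=\operatorname{conv}\{y_j:y\in Y\}$. Block $j$ of $\Psi$ depends only on block $j$ of its argument, and we denote this map by $\Psi_j$. The correspondence
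$$\xi\mapsto\{\xi'\in Q:|\Psi_j(\xi)-\xi'|\le\rho\}$$
on $Q$ has nonempty convex values and a closed graph. Kakutani's theorem gives $y\in\operatorname{conv}Y$ with $|y_j-\Psi(y)_j|\le\rho$.

Choose $u\in U$ with $u_j=y_j-\Psi(y)_j$ and $\|u\|_B\le\rho$. Replace $z$ by $y$ and $c$ by $c+u/\eta$. The first $h$ equations in (12) are unchanged, equation $h+1$ now holds exactly, and $\|c-c_0\|_B$ grows by at most $1/(JD)$. This completes the induction.

**Counting levels.** The last pass is not interrupted, so it reaches $h=J$. Since $c\in\operatorname{conv}B$, (12) then implies (11). The total number of appended levels is at most
$$2D^3\Big(1+J(D+1)(1+8JD/\eta)^d\Big)=(D/\eta)^{O(d)}.$$
By (10), this is at most $(N/\epsilon)^{CMN^3}$. ∎

## Appendix E. Proof of Theorem 4

The number of levels follows from (4). The payoff array has a density, so $(f,p)$ is almost surely regular by Proposition 1.

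Conditionally on the history, $|f_i(a)-\mu_{i,t-1}(a)|$ exceeds $\beta_t^{1/2}\sigma_{i,t-1}(a)$ with probability at most $(t+1)^{-2}$. If $a\in X$ has been played $n_{t-1}(a)$ times, its posterior variance is at most the noise variance divided by $n_{t-1}(a)$. By the Borel–Cantelli lemma, almost surely
$$|\alpha_{i,t}(a)-f_i(a)|=O\Big(\sqrt{\log t/n_{t-1}(a)}\Big).\tag{13}$$

Exploration ensures $n_t(a)=\Omega(\sqrt t)$ for all $a$, so $\alpha_t\to f$. The neighborhood statement in Theorem 1 then gives $\|x_t-e(\alpha_t)\|\le1/t$ for all large nonsquare $t$. In particular, $x_t\to e$.

Each $a\in F$ is therefore eventually played with conditional probability bounded away from zero. The strong law for bounded martingale differences gives $n_t(a)=\Omega(t)$ on $F$. Since $e(\cdot)$ depends smoothly on the payoffs on $F$ alone, (13) yields $\|x_t-e\|=O(\sqrt{\log t/t})$.

Finally, condition on $f$ and fix $a\in X_i$. In a nonsquare iteration, the conditional mean of $f_i(a,a_{-i,t})-f_i(a_t)$ is at most $\operatorname{gap}(x_t)=O(\|x_t-e\|)$. These means sum to at most $O(\sqrt{T\log T})$. The square iterations contribute $O(\sqrt T)$. The remaining martingale has bounded increments, so it is almost surely $O(\sqrt{T\log T})$ by the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Maximizing over the finitely many actions $a$ completes the proof. ∎
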